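\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=0.9in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}[subsection]{Theorem}
\newtheorem{corollary}[subsection]{Corollary}
\newtheorem{lemma}[subsection]{Lemma}
\newtheorem{prop}[subsection]{Proposition}
\theoremstyle{definition}
\newtheorem{exam}[subsection]{Example}
\newtheorem{remark}[subsection]{Remark}
\newtheorem{note}[subsection]{Note}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\inte}{int}

\begin{document}
\title{Extremal constraints in constrained quantization for a uniform distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider the uniform distribution on a side of a convex figure, and take the rest of the boundary as the constraint. For an equilateral triangle of side two, the constrained quantization errors $V_n$ are known to have limit $V_\infty=\frac14$, with constrained quantization coefficient $\frac1{12}$. We determine all the pairs of limiting error and coefficient that convex figures can produce. For a given limiting error, the coefficient is smallest for a rectangle and largest for a circular arc. The coefficient of the rectangle is a lower bound for $n^2(V_n-V_\infty)$ for every $n\geq1$. For a convex body with a $d$-dimensional facet, we show that the constrained quantization dimension is $d$ unless the limiting error is maximal. If the facet is circumscribed about a ball, then a prism minimizes the coefficient at a given nonmaximal limiting error if and only if the center of the ball is the centroid of the facet. If the facet is a ball, then a spherical cap maximizes it.
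\end{abstract}
\maketitle

\section{Introduction}
Let $P$ be a compactly supported Borel probability measure on a Euclidean space, and let $S$ be a nonempty compact set, called the \emph{constraint}. The distortion error of a finite set $\alpha\subseteq S$ and the \emph{$n$th constrained quantization error} are
\[V(P;\alpha)=\int\min_{a\in\alpha}|x-a|^2\,dP(x),\qquad V_n=\inf\{V(P;\alpha):\alpha\subseteq S,\ 1\leq\card(\alpha)\leq n\}.\]
We call $V_\infty:=\lim_nV_n$ the \emph{limiting error}. When they exist, the limits
\[D(P):=\lim_{n\to\infty}\frac{2\log n}{-\log(V_n-V_\infty)}\qquad\text{and}\qquad\lim_{n\to\infty}n^{2/\kappa}(V_n-V_\infty)\]
are the \emph{constrained quantization dimension} and the \emph{$\kappa$-dimensional constrained quantization coefficient}. For the unconstrained theory we refer to \cite{GL}.

These notions are due to Pandey and Roychowdhury \cite{PR}, who studied line and circle constraints, including the uniform distribution on a chord of a circle. Biteng, Caguiat, Deb, Roychowdhury and Vela Villanueva \cite{B} took the uniform distribution on one side of an equilateral triangle of side two, with the other two sides as the constraint. They obtained $V_\infty=\frac14$, dimension one and coefficient $\frac1{12}$. Discrete distributions under the same constraint, and under a semicircle, are treated in \cite{T}. Qian \cite{Q} gave upper estimates of $V_n-V_\infty$ for general closed constraints, and lower estimates under a weighted growth condition. These works compute or estimate the errors for a given constraint. We ask how far the constants of \cite{B} can change when the triangle is replaced by an arbitrary convex figure.

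Identify $\R^d$ with $\R^d\times\{0\}\subset\R^{d+1}$. Let $F$ be a convex body in $\R^d$, and let $P$ be the uniform distribution on $F$. If $K\subset\R^d\times[0,\infty)$ is a convex body in $\R^{d+1}$ with $K\cap\R^d=F$, we call
\[S=\partial K\setminus\inte F\]
a \emph{convex roof} over $F$. Here $\inte F$ and $\partial F$ are taken in $\R^d$. No smoothness or symmetry is assumed, and the roof may overhang its base.

In Section~\ref{sec3}, we prove that every convex roof over $[-1,1]$ satisfies
\[V_n\geq V_\infty+\frac{\tau^3}{3n^2}\quad\text{for all }n\geq1,\qquad\text{where }V_\infty=\frac13-\tau^2+\frac23\tau^3,\quad0\leq\tau<1.\]
Rectangles show that the constant $\tau^3/3$ is best possible. In Section~\ref{sec4}, we determine the order of $V_n-V_\infty$ for every convex roof over every convex base. In Section~\ref{sec5}, we fix a limiting error below its maximal value. For bases circumscribed about a ball, we show that a prism has the least coefficient exactly when the ball is centered at the centroid of the base. For a base which is a ball, in particular a segment, we show that a spherical cap has the greatest coefficient and that all intermediate values occur. Thus, the convex figures with the same base and limiting error as the triangle of \cite{B} have coefficients filling an interval with endpoints approximately $0.0116$ and $0.2125$ (Example~\ref{ex1}).

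\begin{remark}
The lower bounds depend on convexity. For a suitable $t\in(0,1)$, the constraint $\{(-1,0),(0,t),(1,0)\}$ also has $V_\infty=\frac14$, since $t=0$ and $t=1$ give $\frac1{12}$ and $\frac13$. For this constraint $V_n=V_\infty$ for all $n\geq3$.
\end{remark}

\section{Preliminaries}
We write $|E|$ for the Lebesgue measure of $E\subseteq\R^d$ and $B$ for the closed unit ball of $\R^d$. For a nonempty compact $S\subset\R^{d+1}$ and $x\in\R^d$, put
\[u(x)=\dist(x,S),\qquad\ell_a(x)=x\cdot a-\tfrac12|a|^2,\qquad\varphi(x)=\max_{a\in S}\ell_a(x)=\tfrac12\big(|x|^2-u(x)^2\big).\]
The function $\varphi$ is convex and Lipschitz. Taking finite nets of $S$ shows that $V_\infty=\int u^2dP$. Hence,
\begin{equation}\label{excess}
V(P;\alpha)-V_\infty=\frac{W_F(\alpha)}{|F|},\qquad\text{where}\quad W_E(\alpha):=2\int_E\min_{a\in\alpha}(\varphi-\ell_a)\,dx.
\end{equation}
The distributional Hessian of a convex function is a positive semidefinite matrix-valued measure. By Alexandrov's theorem \cite[Sections 6.3 and 6.4]{EG}, the function has a second order Taylor expansion almost everywhere, whose Hessian is the density of the absolutely continuous part of that measure. We denote this density for $\varphi$ by $M(x)$, and set
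\[A(S):=\int(\det M)^{1/(d+2)}\,dP.\]
On $F$, let $\delta=\dist(\cdot,\partial F)$ and $\delta_H=\min(\delta,H)$. Put $V_*=\int\delta^2dP$. If $\partial F\subseteq S$, then $u\leq\delta$ on $F$. In that case $V_\infty\leq V_*$, with equality only if $u=\delta$ on $F$.

\begin{lemma}\label{concave}
Let $S$ be the convex roof given by $K$. For $x\in F$, the number $u(x)$ is the largest radius of a closed upper half-ball centered at $x$ and contained in $K$. The function $u$ is concave on $F$, and $M\geq I-\nabla u\,\nabla u^T$ almost everywhere on $F$. Consequently,
\begin{equation}\label{AJ}
A(S)\geq J(S):=\int L(\nabla u)\,dP,\qquad\text{where}\quad L(p):=(1-|p|^2)^{1/(d+2)}.
\end{equation}
\end{lemma}
\begin{proof}
If $0<r\leq u(x)$, then $x\in\inte F$. The open upper half-ball of radius $r$ at $x$ is connected, meets the interior of $K$ and misses $\partial K$, so it lies in $K$. Conversely, suppose that the half-ball lies in $K$. Then each point of the full open ball lies in the interior of $K$, or in $\inte F$, or below $\R^d$. None of these points is in $S$, so $r\leq u(x)$.

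Concavity now follows from the convexity of $K$. Almost everywhere, $M=I-\nabla u\,\nabla u^T-uD^2u$ with $D^2u\leq0$ and $|\nabla u|\leq1$. This gives the remaining assertions.
\end{proof}

\begin{note}\label{note}
We say that $F$ is \emph{circumscribed about} $B$ if it is an intersection of half-spaces $\{x\cdot\nu\leq1\}$ with $|\nu|=1$. Up to similarity, this includes balls, simplices and regular polytopes. For such a base, $\delta=1-\gamma$, where $\gamma(x)=\min\{t\geq0:x\in tF\}$ is the gauge of $F$. Since $P(\gamma\leq t)=t^d$ for $0\leq t\leq1$, we have, for $0\leq\tau<1$ and $H=1-\tau$,
\begin{equation}\label{vtau}
v(\tau):=\int\delta_H^2\,dP=2\int_\tau^1(1-t)t^d\,dt,\qquad\int(\delta-\delta_H)\,dP=\frac{\tau^{d+1}}{d+1}.
\end{equation}
The function $v$ decreases strictly from $V_*$ to $0$. So each convex roof has $V_\infty=v(\tau)$ for exactly one $\tau\in[0,1)$. By Lemma~\ref{concave}, the roof of the prism $F\times[0,H]$ has $u=\delta_H$.
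\end{note}

\begin{lemma}\label{trunc}
Let $F$ be circumscribed about $B$, and let $S$ be a convex roof with $V_\infty=v(\tau)$. Then, with $H=1-\tau$,
\[\int(\delta-u)\,dP\geq\frac{\tau^{d+1}}{d+1}+\frac1{2H}\int(u-\delta_H)^2dP.\]
\end{lemma}
\begin{proof}
Wherever $\delta_H<H$, we have $u\leq\delta=\delta_H$. Hence, $\delta_H(u-\delta_H)\geq H(u-\delta_H)$ on $F$, and
\[0=\int(u^2-\delta_H^2)\,dP\geq\int(u-\delta_H)^2dP+2H\int(u-\delta_H)\,dP.\]
The lemma follows from \eqref{vtau}.
\end{proof}

Zador's theorem \cite[Theorem 6.2]{GL} provides a constant $Z_d>0$ such that the $n$th unconstrained error of the uniform distribution on any convex body $G\subset\R^d$ is asymptotic to $Z_d|G|^{2/d}n^{-2/d}$. One has $Z_1=\frac1{12}$ and $Z_2=\frac5{18\sqrt3}$. Put $C_0:=Z_d|F|^{2/d}$.

By \eqref{excess}, constrained quantization is the approximation of $\varphi$ from below by maxima of affine functions. The next proposition is the corresponding form of the affine surface area formula of McClure and Vitale \cite{MV}, Gruber \cite{G} and B\"or\"oczky \cite{Bo}. See \cite{Lu} for nonsmooth convex curves, and \cite{Ba,BP} for smooth convex functions. We use it only as a tool. Since $\varphi$ need not be smooth, we include a proof, which follows the usual localization to small cubes.

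\begin{prop}\label{zador}
For every nonempty compact $S\subset\R^{d+1}$,
\[C(S):=\lim_{n\to\infty}n^{2/d}(V_n-V_\infty)=C_0\,A(S)^{(d+2)/d}<\infty.\]
\end{prop}
\begin{proof}
Put $g=Z_d(\det M)^{1/d}$ and $\Lambda=\int_Fg^{d/(d+2)}dx$. This is finite because $\tr M$ is integrable on $F$. We must show that $n^{2/d}|F|(V_n-V_\infty)\to\Lambda^{(d+2)/d}$.

Let $U=[-\frac12,\frac12]^d$. For a matrix $M\geq0$, write $|z|_M^2=z\cdot Mz$ and
\[e_k(M)=\inf_{1\leq\card\Gamma\leq k}\int_U\min_{b\in\Gamma}|z-b|_M^2\,dz,\qquad e_k^*(M)=\inf_{\card\Gamma\leq k}\int_U\min_{b\in\Gamma\cup\partial U}|z-b|_M^2\,dz,\]
where $\Gamma\subset\R^d$. A grid gives $k^{2/d}e_k(M)\leq c_d\tr M$. Zador's theorem and a linear change of variables give $k^{2/d}e_k(M)\to Z_d(\det M)^{1/d}$; for singular $M$, compare with $M+\varepsilon I$. The sequence $k^{2/d}e_k^*(M)$ has the same limit. Indeed, replacing $\partial U$ by a net of mesh $k^{-1/d}/\log k$ uses $o(k)$ points and changes the distances by $o(k^{-1/d})$.

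Fix $T\geq1$, and tile $\R^d$ by a grid of cubes of side $r=(T/n)^{1/d}$. Let $Q=y+rU$ be the cube containing $x$. By Alexandrov's theorem, for almost every $x\in F$,
\begin{equation}\label{blow}
r^{-2}\varphi(y+rz)=\tfrac12|z|_{M(x)}^2+(\text{an affine function of }z)+o(1)
\end{equation}
as $n\to\infty$, locally uniformly in $z$.

\emph{Step 1: The lower estimate.}
Let $\alpha_n\subseteq S$ have at most $n$ elements. For each $a\in\alpha_n$, choose a minimizer of $\varphi-\ell_a$ over $F$, and assign $a$ to one cube containing it. Let $k_Q$ be the number of elements assigned to $Q$. If $Q\subseteq F$ and $a$ is not assigned to $Q$, then by convexity the minimum of $\varphi-\ell_a$ over $Q$ is attained on $\partial Q$.

Suppose that $\psi\geq0$ is within $\varepsilon<1$ of a quadratic polynomial with Hessian $M$ on $U$, and that $b$ minimizes $\psi$ over $U$. For $z\in U$ and $0<t<1$,
\[\psi(b)\leq\psi(b+t(z-b))\leq(1-t)\psi(b)+t\psi(z)-\tfrac12t(1-t)|z-b|_M^2+2\varepsilon.\]
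With $t=\sqrt\varepsilon$, this gives $2\psi(z)\geq(1-\sqrt\varepsilon)|z-b|_M^2-4\sqrt\varepsilon$. Apply it to the functions $\psi(z)=r^{-2}(\varphi-\ell_a)(y+rz)$. By \eqref{blow}, we get $r^{-d-2}W_Q(\alpha_n)\geq e^*_{k_Q}(M(x))-o(1)$. Since $\sum k_Q\leq n$, for $\lambda>0$ we have
\[n^{2/d}W_F(\alpha_n)+\lambda\geq\sum_{Q\subseteq F}r^d\Big(T^{2/d}r^{-d-2}W_Q(\alpha_n)+\frac{\lambda k_Q}T\Big).\]
Use Fatou's lemma as $n\to\infty$, and again as $T\to\infty$. As $e_k^*(M)>0$ for every $k$ when $\det M>0$, we obtain
\begin{align*}
\liminf_nn^{2/d}W_F(\alpha_n)+\lambda&\geq\int_F\liminf_{T\to\infty}\inf_{k\geq0}\Big(T^{2/d}e_k^*(M)+\frac{\lambda k}T\Big)dx\\
&\geq\int_F\inf_{t>0}(gt^{-2/d}+\lambda t)\,dx=\frac{d+2}d\Big(\frac{d\lambda}2\Big)^{2/(d+2)}\Lambda.
\end{align*}
If $\Lambda>0$, the choice $\lambda=\frac2d\Lambda^{(d+2)/d}$ proves the lower estimate. If $\Lambda=0$, it is trivial.

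\emph{Step 2: The upper estimate.}
Fix $0<\theta<1$ and $\varepsilon>0$. Let $t(x)$ be the multiple of $(g+\varepsilon)^{d/(d+2)}$ with $\int_Ft\,dx=\theta$. Take $T$ so large that $Tt\geq1$ on $F$ and $\theta+|F|/T<1$. For $Q\subseteq F$, let $\alpha_Q\subseteq S$ minimize $W_Q$ among sets with at most $\lfloor Tr^{-d}\int_Qt\rfloor+1$ elements. Together, these sets have at most $(\theta+|F|/T)n$ elements.

If $a\in S$ is nearest to $y+rb$, then $r^{-2}(\varphi-\ell_a)(y+rz)$ is nonnegative and vanishes at $z=b$. By \eqref{blow}, it tends to $\frac12|z-b|^2_{M(x)}$ uniformly on $U$. Hence, by the Lebesgue differentiation theorem, for almost every $x\in F$,
\[\limsup_nr^{-d-2}W_Q(\alpha_Q)\leq G(x):=e_{\lfloor Tt(x)\rfloor}(M(x)).\]
Fix $\eta>0$, and call $Q\subseteq F$ good if $W_Q(\alpha_Q)\leq r^2\int_Q(G+\eta)$. Since $G$ is integrable, almost every $x\in F$ lies in a good cube for all large $n$. So only $o(n)$ other cubes meet $F$. Divide each of them into $m^d$ equal cubes, and add a nearest point of $S$ for the center of each small cube. For fixed $m$ and large $n$, we have used at most $n$ points in all.

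A small cube contributes at most twice the error of the midpoint rule for $\varphi$ on it, and this error is nonnegative. For a convex function on an interval of length $\sigma$, the error is at most $\sigma^2/8$ times the increment of the derivative. These increments telescope, and $\varphi$ is Lipschitz. Treating one coordinate at a time, we see that the errors over all cubes of side $r/m$ in a bounded box around $F$ sum to $O(r^2/m^2)$. Therefore,
\[\limsup_nn^{2/d}|F|(V_n-V_\infty)\leq T^{2/d}\Big(\int_F(G+\eta)\,dx+O(m^{-2})\Big).\]
Let $m\to\infty$, $\eta\to0$, and then $T\to\infty$. As $T^{2/d}G$ is bounded by a constant multiple of $\tr M$, the right side tends to $\int_Fgt^{-2/d}dx$. This is at most
$\theta^{-2/d}\big(\int_F(g+\varepsilon)^{d/(d+2)}dx\big)^{(d+2)/d}$. Letting $\theta\to1$ and $\varepsilon\to0$ finishes the proof.
\end{proof}

\section{A lower bound for the errors for all $n\geq1$}\label{sec3}
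Throughout this section $F=[-1,1]$. Then $C_0=\frac13$ and $v(\tau)=\frac13-\tau^2+\frac23\tau^3$. For a convex roof, let $u'$ be the right derivative of $u$, and put
\[q=1-(u')^2,\qquad I_s=\{x\in(-1,1):q(x)>s\}\quad(0<s<1).\]
Since $u'$ is nonincreasing, each $I_s$ is an interval, possibly empty.

\begin{lemma}\label{layers}
For every convex roof over $[-1,1]$ and every $n\geq1$,
\[V_n-V_\infty\geq\frac1{24n^2}\int_0^1|I_s|^3ds.\]
\end{lemma}
\begin{proof}
Let $\alpha\subseteq S$ have at most $n$ elements. Divide $[-1,1]$ into at most $n$ intervals, on each of which $\max_{a\in\alpha}\ell_a$ is a single function $\ell_a$. Let $Y$ be the set of their endpoints. On such an interval $E$, with midpoint $y$, integration by parts and Lemma~\ref{concave} give
\[\int_E(\varphi-\ell_a)\geq\int_E\varphi-|E|\varphi(y)=\frac12\int_E\dist(x,Y)^2\,\varphi''(dx)\geq\frac12\int_E\dist(x,Y)^2q(x)\,dx.\]
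Hence, by \eqref{excess},
\[V(P;\alpha)-V_\infty\geq\frac12\int_0^1\int_{I_s}\dist(x,Y)^2\,dx\,ds.\]
The set $Y$ cuts $I_s$ into at most $n$ pieces, and a piece of length $l$ contributes at least $l^3/12$ to the inner integral. By the convexity of $l^3$, that integral is at least $|I_s|^3/(12n^2)$.
\end{proof}

\begin{lemma}\label{square}
For every convex roof over $[-1,1]$, we have $\int_0^1|I_s|^2ds\geq8\int(\delta-u)\,dP$.
\end{lemma}
\begin{proof}
If $x<y$, then $1\geq u'(x)\geq u'(y)\geq-1$. So both $q(x)$ and $q(y)$ are at least $(1-u'(x))(1+u'(y))$. Using $u(\pm1)=0$, we get
\begin{align*}
\int_0^1|I_s|^2ds&=\int_{-1}^1\int_{-1}^1\min(q(x),q(y))\,dx\,dy\\
&\geq2\int_{-1}^1(1+y-u(y))(1+u'(y))\,dy=4-4\int_{-1}^1u\,dy.
\end{align*}
Since $\int_{-1}^1\delta\,dy=1$, this is the assertion.
\end{proof}

\begin{theorem}\label{alln}
Let $S$ be a convex roof over $[-1,1]$, and define $\tau\in[0,1)$ by $V_\infty=\frac13-\tau^2+\frac23\tau^3$. Then
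\[V_n\geq V_\infty+\frac{\tau^3}{3n^2}\qquad\text{for all }n\geq1.\]
The roof of the rectangle $[-1,1]\times[0,1-\tau]$ has the same limiting error and has coefficient $\tau^3/3$. Hence, the constant cannot be increased for any $\tau$.
\end{theorem}
\begin{proof}
Lemmas~\ref{square} and~\ref{trunc} give $\int_0^1|I_s|^2ds\geq4\tau^2$. By Jensen's inequality, $\int_0^1|I_s|^3ds\geq8\tau^3$, and the bound follows from Lemma~\ref{layers}. For the rectangle, $u=\delta_{1-\tau}$, so $M=1$ for $|x|<\tau$ and $M=0$ for $\tau<|x|<1$. Thus $A(S)=\tau$, and Proposition~\ref{zador} gives the coefficient.
\end{proof}

\section{Constrained quantization dimension}\label{sec4}
Now let $d\geq1$ and let $F$ be any convex body. The two lemmas below bound $J(S)$ from below in terms of any single tangent plane of $u$. The first adapts the standard proof that perimeter is monotone on convex sets. The second is related to the estimates of Meyer and Werner \cite{MW} for volumes of polar bodies.

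\begin{lemma}\label{compare}
Let $S$ be a convex roof. Let $\ell$ be an affine function with $\ell\geq u$ on $F$ and $|\nabla\ell|\leq1$. Then
$J(S)\geq L(\nabla\ell)\,P(\ell<\delta)$.
\end{lemma}
\begin{proof}
The function $w=\min(\delta,\ell)$ is $1$-Lipschitz, and $f=w-u$ is nonnegative and vanishes on $\partial F$. Put $L_\varepsilon(p)=(1+\varepsilon-|p|^2)^{1/(d+2)}$, which is smooth and concave near $B$. For $\eta>0$, the function $f_\eta=(f-\eta)_+$ has compact support in $\inte F$. A sufficiently fine mollification $\tilde u$ of $u$ is concave and $1$-Lipschitz near this support. Therefore,
\[\int\nabla L_\varepsilon(\nabla\tilde u)\cdot\nabla f_\eta\,dP=-\int f_\eta\,\tr\big(D^2L_\varepsilon(\nabla\tilde u)\,D^2\tilde u\big)\,dP\leq0,\]
because a product of two negative semidefinite matrices has nonnegative trace. Remove the mollification, and let $\eta\to0$. By dominated convergence, $\int\nabla L_\varepsilon(\nabla u)\cdot\nabla f\,dP\leq0$. The concavity of $L_\varepsilon$ then gives $\int L_\varepsilon(\nabla w)\,dP\leq\int L_\varepsilon(\nabla u)\,dP$. Let $\varepsilon\to0$, and note that $\nabla w=\nabla\ell$ on $\{\ell<\delta\}$.
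\end{proof}

\begin{lemma}\label{section}
Let $G\supseteq B$ be a convex body with centroid $0$ and gauge $\gamma$. Let $\beta>0$ and $p\in\R^d$, and suppose that $E=\{y:\gamma(y)<\beta+p\cdot y\}$ is bounded. Then $|p|<1$ and
\[|E|\geq\frac{\beta^d|G|}{1-|p|^2}.\]
\end{lemma}
\begin{proof}
As $E$ is bounded, $\gamma(y)>p\cdot y$ for $y\neq0$. As $B\subseteq G$, the gauge is $1$-Lipschitz, and hence $|p|<1$. A continuous, positively $1$-homogeneous function $\psi$ which is positive off the origin satisfies $\int e^{-\psi}=d!\,|\{\psi<1\}|$. Consequently,
\begin{equation}\label{laplace}
\frac{|E|}{\beta^d|G|}=\frac{\int e^{p\cdot y-\gamma(y)}dy}{\int e^{-\gamma(y)}dy}.
\end{equation}
Write $p=\lambda e$ with $|e|=1$ and $0\leq\lambda<1$. Let $y$ have density proportional to $e^{-\gamma}$, and let $f$ be the density of $e\cdot y$. This variable has mean zero, because every dilate $tG$ has centroid $0$. Also, $f$ is positive and $f(s+t)\geq e^{-|t|}f(s)$. Integrating in $t$ gives
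\[f(s)\leq\min\Big(\int_{-\infty}^sf,\ \int_s^\infty f\Big).\]
Thus the quantile function $\xi$ of $f$ satisfies $\xi'(t)\geq1/\min(t,1-t)=\xi_0'(t)$, where $\xi_0$ is the quantile function of the density $\frac12e^{-|s|}$. So $\xi-\xi_0$ is nondecreasing. Its integral is zero, so it vanishes at some $t_0\in(0,1)$. Therefore,
\[e^{\lambda\xi}-e^{\lambda\xi_0}\geq\lambda e^{\lambda\xi_0}(\xi-\xi_0)\geq\lambda e^{\lambda\xi_0(t_0)}(\xi-\xi_0).\]
The right side of \eqref{laplace} equals $\int_0^1e^{\lambda\xi}$, and is thus at least $\int_0^1e^{\lambda\xi_0}=1/(1-\lambda^2)$.
\end{proof}

\begin{theorem}\label{dimension}
Let $S$ be a convex roof over a convex body $F\subset\R^d$, and let $\varrho=\max\delta$.

$(i)$ If $V_\infty<V_*$, then $D(P)=d$, and
\[C(S)\geq C_0\Big(\Big(\frac{|B|}{|F|}\Big)^{1/d}\,\frac{V_*-V_\infty}{2\varrho}\Big)^{(d+2)/(d+1)}.\]

$(ii)$ Suppose that $V_\infty=V_*$. If $d=1$, then $V_n=V_\infty$ for $n\geq2$. If $d\geq2$, then $V_n-V_\infty$ lies between two positive constant multiples of $n^{-2/(d-1)}$, and so $D(P)=d-1$.
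\end{theorem}
\begin{proof}
\emph{Case 1: $V_\infty<V_*$.}
Let $u$ be differentiable at $x\in\inte F$, and suppose that $m:=\delta(x)-u(x)>0$. Put $p=-\nabla u(x)$ and $\ell(y)=u(x)-p\cdot(y-x)$, so that $\ell\geq u\geq0$ on $F$. Let $E=\{z:|z|<m+p\cdot z\}$. If $z\in E$ and $x+z\in F$, then
\[\delta(x+z)\geq\delta(x)-|z|>\ell(x+z)\geq0.\]
So the convex set $x+E$ contains $x$ and misses $\partial F$. It is therefore contained in $F\cap\{\ell<\delta\}$. Lemma~\ref{compare}, and Lemma~\ref{section} with $G=B$, give
\[J(S)\geq\frac{|B|}{|F|}\,m^dL(p)^{-(d+1)}\geq\frac{|B|}{|F|}\,m^dL(p)^{-d}.\]
Hence, $\delta-u\leq(|F|J(S)/|B|)^{1/d}L(\nabla u)$ almost everywhere on $F$. Integrating, we get
\[V_*-V_\infty\leq2\varrho\int(\delta-u)\,dP\leq2\varrho\Big(\frac{|F|}{|B|}\Big)^{1/d}J(S)^{(d+1)/d}.\]
The bound now follows from \eqref{AJ} and Proposition~\ref{zador}. As $0<C(S)<\infty$, we have $D(P)=d$.

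\emph{Case 2: $V_\infty=V_*$.}
Here $u=\delta$ on $F$. If $d=1$, the two endpoints of $F$ attain the error $V_\infty$. Let $d\geq2$. If $b\in\partial F$ is nearest to $x\in\inte F$, then $b-x$ is an outer normal of $F$ at $b$. So $|x-a|^2\leq\delta(x)^2+|a-b|^2$ for all $a\in\partial F$. Since $\partial F$ has $\varepsilon$-nets with $O(\varepsilon^{1-d})$ elements, the upper estimate follows.

For the lower estimate, put $E_a=\{x\in F:\varphi(x)-\ell_a(x)<t\}$ for $a\in S$. If $x,y\in E_a$ and $\delta(x)=\delta(y)$, then the concavity of $\delta$ gives
\[\tfrac14|x-y|^2\leq\varphi(x)+\varphi(y)-2\varphi\big(\tfrac{x+y}2\big)<2t.\]
Thus $E_a$ meets each convex hypersurface $\{\delta=s\}$, $0<s<\varrho$, within a ball of radius $\sqrt{8t}$. The area of this intersection is at most the surface area of that ball. Since $|\nabla\delta|=1$ almost everywhere, the coarea formula gives $P(E_a)\leq c\,t^{(d-1)/2}$, with $c$ depending only on $F$. Choose $t$ so that $nc\,t^{(d-1)/2}=\frac12$. Then \eqref{excess} gives $V_n-V_\infty\geq t$, as required.
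\end{proof}

\section{Range of the constrained quantization coefficient}\label{sec5}
We now fix a limiting error below $V_*$, and find the extreme values of the coefficient.

\begin{theorem}\label{min}
Let $F\subset\R^d$ be circumscribed about $B$, and let $0<\tau<1$. The roof of the prism $F\times[0,1-\tau]$ has limiting error $v(\tau)$ and coefficient $C_0\tau^{d+2}$.

$(i)$ If the centroid of $F$ is $0$, then every convex roof with $V_\infty=v(\tau)$ satisfies
\[C(S)\geq C_0\tau^{d+2},\]
with equality if and only if $u=\delta_{1-\tau}$ on $F$.

$(ii)$ If the centroid of $F$ is not $0$, then some convex roof with $V_\infty=v(\tau)$ has $C(S)<C_0\tau^{d+2}$.
\end{theorem}
\begin{proof}
Put $H=1-\tau$. For $(\beta,p)$ near $(\tau,0)$, the function $\ell(y)=1-\beta-p\cdot y$ is positive on $F$. Let $S_{\beta,p}$ be the roof of
\[\{(y,t):y\in F,\ 0\leq t\sqrt{1-|p|^2}\leq\ell(y)\}.\]
By Lemma~\ref{concave}, it has $u=\min(\delta,\ell)$. On $\{\ell<\delta\}$, we have $M=I-pp^T$. On $\{\delta<\ell\}$, the function $u$ has slope $-1$ along the segment towards a nearest point of $\partial F$. There $\varphi$ is locally affine along that segment, so $\det M=0$ almost everywhere. The set $\{\ell=\delta\}$ is the boundary of the convex set $\{\gamma(y)<\beta+p\cdot y\}$ and is null. Hence,
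\begin{equation}\label{lid}
A(S_{\beta,p})=L(p)\,P(\ell<\delta).
\end{equation}
For the prism $S_{\tau,0}$ this equals $\tau^d$, which proves the first assertion.

\emph{Case 1: The centroid is $0$.}
Let $S$ be any convex roof with $V_\infty=v(\tau)$, and let $u$ be differentiable at $x\in\inte F$. Put
\[p=-\nabla u(x),\qquad\beta(x)=1-u(x)+x\cdot\nabla u(x).\]
The tangent plane of $u$ at $x$ is $\ell(y)=1-\beta(x)-p\cdot y$, and $\ell\geq u$ on $F$. Suppose that $\beta(x)>0$. The convex set $E=\{y\in\R^d:\gamma(y)<\beta(x)+p\cdot y\}$ contains $0$. It misses $\partial F$, where $\gamma=1$ and $\ell\geq0$. So $E=F\cap\{\ell<\delta\}$, and Lemmas~\ref{compare} and~\ref{section} give
\[J(S)\geq\beta(x)^dL(p)^{-(d+1)}\geq\beta(x)^dL(p)^{-d}.\]
Thus $\beta(x)\leq J(S)^{1/d}L(\nabla u(x))$, and this is trivially true if $\beta(x)\leq0$.

The function $f=\delta-u$ is Lipschitz and vanishes on $\partial F$. Since $x\cdot\nabla\gamma=\gamma$ almost everywhere, we have $\beta=f-x\cdot\nabla f$. The divergence theorem now gives
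\begin{equation}\label{iso}
(d+1)\int(\delta-u)\,dP=\int\beta\,dP\leq J(S)^{(d+1)/d}.
\end{equation}
Combining \eqref{iso} with \eqref{AJ}, Lemma~\ref{trunc} and Proposition~\ref{zador}, we get
\[\Big(\frac{C(S)}{C_0}\Big)^{(d+1)/(d+2)}\geq\tau^{d+1}+\frac{d+1}{2H}\int(u-\delta_H)^2dP.\]
This proves the inequality, and shows that equality forces $u=\delta_H$ on $F$. The converse holds because $C(S)$ depends only on the restriction of $u$ to $F$.

\emph{Case 2: The centroid is $z\neq0$.}
The limiting error $\int\min(\delta,\ell)^2dP$ of $S_{\beta,p}$ is a $C^1$ function of $(\beta,p)$ near $(\tau,0)$. At that point its derivative in $\beta$ is $-2H\tau^d$, and its gradient in $p$ is $-2H\tau^{d+1}z$. By the implicit function theorem, it equals $v(\tau)$ along a graph
\[\beta=\tau(1-z\cdot p)+o(|p|).\]
Identity \eqref{laplace} does not use the position of the centroid. From $e^{-\gamma}=\int_0^\infty e^{-t}1_{tF}\,dt$, we get $\int e^{-\gamma}=d!\,|F|$ and $\int ye^{-\gamma}dy=(d+1)!\,|F|z$. So along this graph, \eqref{lid} gives
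\[A(S_{\beta,p})=\beta^d\big(1+(d+1)z\cdot p+o(|p|)\big)=\tau^d\big(1+z\cdot p+o(|p|)\big).\]
For $p=-\varepsilon z$ with $\varepsilon>0$ small, this is less than $\tau^d$.
\end{proof}

\begin{remark}
Among triangular bases, prisms are therefore minimizers only for the equilateral ones. When $F=B$, inequality \eqref{iso} bounds from above the volume cut off from a light cone by a convex hypersurface. It goes in the opposite direction to the Lorentzian isoperimetric inequality of Bahn and Ehrlich \cite{BE}, which concerns the integrand $(1-|p|^2)^{1/2}$ and does not assume convexity.
\end{remark}

Now let $F=B$. For $h\geq0$, put $R=\sqrt{1+h^2}$ and $\rho(x)=\sqrt{h^2+|x|^2}$. Let $S_h$ be the spherical cap which is the roof of
\[K_h=\{(x,t):t\geq0,\ |x|^2+(t+h)^2\leq R^2\}.\]
Its distance function on $B$ is $u_h=R-\rho=(1-|x|^2)/(R+\rho)$. Hence, its limiting error decreases continuously and strictly from $V_*$ to $0$ as $h$ goes from $0$ to $\infty$. On $B$, the function $\varphi$ is $R\rho$ plus a constant, and its Hessian satisfies
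\begin{equation}\label{cap}
M_h=\frac R\rho\Big(I-\frac{xx^T}{\rho^2}\Big),\qquad(\det M_h)^{1/(d+2)}=\frac{(R^dh^2)^{1/(d+2)}}\rho.
\end{equation}
The next proof uses the concavity of the affine area functional, an idea familiar from \cite{C,TW}. The constraint need not be a convex roof.

\begin{theorem}\label{max}
Let $F=B$, and let $S\subset\R^{d+1}$ be a compact set containing $\partial B$, with $0<V_\infty<V_*$. Choose $h>0$ so that $S_h$ has the same limiting error. Then
\[C(S)\leq C(S_h)=C_0\,Rh^{2/d}\Big(\int\frac{dP(x)}{\sqrt{h^2+|x|^2}}\Big)^{(d+2)/d},\]
with equality if and only if $u=u_h$ on $B$.
\end{theorem}
\begin{proof}
The value of $C(S_h)$ follows from \eqref{cap} and Proposition~\ref{zador}. Let $w=u^2$ on $B$ and $w=0$ on $\R^d\setminus B$. Since $\partial B\subseteq S$, this is the squared distance to the closed set $S\cup(\R^d\setminus\inte B)$. So $\frac12(|x|^2-w)$ is convex on $\R^d$. In the sense of distributions, it follows that
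\[\tfrac12D^2w=(I-M)1_B\,dx-\sigma,\]
where $\sigma$ is a singular, positive semidefinite measure supported in $B$. Let $N(x)=h^2I+xx^T$. Since $\sum_{i,j}\partial_i\partial_jN_{ij}=d(d+1)$ and $w$ has compact support, testing against $N$ gives
\begin{equation}\label{moment}
\int_B\tr(NM)\,dx+\int\tr(N\,d\sigma)=\int_B\tr N\,dx-\frac{d(d+1)}2|B|\,V_\infty.
\end{equation}
For $S_h$, the function $w$ has a Lipschitz gradient on $\R^d$, so its singular part is zero. The right side of \eqref{moment} is the same for $S$ and $S_h$. Hence,
\begin{equation}\label{sign}
\int_B\tr\big(N(M-M_h)\big)\,dx=-\int\tr(N\,d\sigma)\leq0.
\end{equation}
Apply the arithmetic--geometric mean inequality to the $d$ eigenvalues of $M_h^{-1}M$ and two copies of $1$. This gives
\[(\det M)^{1/(d+2)}\leq(\det M_h)^{1/(d+2)}\Big(1+\frac{\tr\big(M_h^{-1}(M-M_h)\big)}{d+2}\Big),\]
with equality only if $M=M_h$. By \eqref{cap}, we have $M_h^{-1}=\rho N/(Rh^2)$, and so $(\det M_h)^{1/(d+2)}M_h^{-1}$ is a positive constant multiple of $N$. Integrating and using \eqref{sign}, we get $A(S)\leq A(S_h)$.

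If equality holds, then $M=M_h$ almost everywhere, and $\sigma=0$ by \eqref{sign}. The functions $w$ for $S$ and $S_h$ then have the same distributional Hessian. Both have compact support, so they coincide. The converse is clear.
\end{proof}

\begin{corollary}\label{range}
Let $F=B\subset\R^d$ and $0<\tau<1$. Choose $h>0$ so that $S_h$ has limiting error $v(\tau)$. The set of coefficients of the convex roofs with $V_\infty=v(\tau)$ is exactly the interval $[C_0\tau^{d+2},\,C(S_h)]$.
\end{corollary}
\begin{proof}
By Theorems~\ref{min} and~\ref{max}, it remains to produce the intermediate values. For each $k\in[0,h]$, there is a unique $H(k)\in(0,u_k(0)]$ with $\int\min(u_k,H(k))^2dP=v(\tau)$. By uniqueness and compactness, $H(k)$ is continuous in $k$. The roof of $K_k\cap\{t\leq H(k)\}$ has $u=\min(u_k,H(k))$, by Lemma~\ref{concave}. For this roof,
\[A=P\big(u_k>H(k)\big)+\big((1+k^2)^{d/2}k^2\big)^{1/(d+2)}\int_{\{u_k<H(k)\}}\frac{dP(x)}{\sqrt{k^2+|x|^2}}.\]
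This is continuous on $[0,h]$; near $k=0$, the domain of integration stays away from the origin because $H(0)=1-\tau<1$. Its values at $0$ and $h$ are $\tau^d$ and $A(S_h)$, which proves the corollary.
\end{proof}

We close with the equilateral triangle and its three-dimensional analogue.

\begin{exam}\label{ex1}
\emph{The equilateral triangle.} Translate the triangle of \cite{B} so that its base is $[-1,1]$. Then $u=\frac{\sqrt3}2\delta$ and $M=\frac14$, which recovers $V_\infty=\frac14$ and $C(S)=\frac1{12}$. The equation $v(\tau)=\frac14$ gives $\tau=\frac12-\sin\frac\pi{18}$. For a circular arc, put $s=\sinh^{-1}(1/h)$. Then
\[V_\infty=\tfrac13+h^2-Rh^2s,\qquad C(S_h)=\tfrac13Rh^2s^3,\]
and $V_\infty=\frac14$ for $h\approx0.2803$. So the convex roofs with $V_\infty=\frac14$ have exactly the coefficients from
\[\tfrac13\big(\tfrac12-\sin\tfrac\pi{18}\big)^3\approx0.0116\qquad\text{to}\qquad C(S_h)\approx0.2125.\]
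Within this class, the constant $\frac1{12}$ can be divided by a factor of approximately $7.19$, and this factor is optimal.
\end{exam}

\begin{exam}
\emph{The regular tetrahedron.} Let $F$ be a face with inradius one, and let $S$ be the union of the other three faces. Then $|F|=3\sqrt3$, $C_0=\frac56$, $u=\frac{\sqrt8}3\delta$ and $\det M=\frac19$. Hence, $V_\infty=\frac4{27}=v(\frac13)$ and $C(S)=\frac5{18}$. By Theorem~\ref{min}, the least coefficient of a convex roof over $F$ with this limiting error is $\frac5{486}$, which is $27$ times smaller. It is attained by the prism of height $\frac23$.
\end{exam}

\begin{remark}
If $V_\infty=V_*$, then $C(S)=0$ by Theorem~\ref{dimension}. Together with Corollary~\ref{range}, this describes all the pairs $(V_\infty,C(S))$ for convex roofs over a segment or a ball. For $d\geq2$, we have not determined the maximum for other bases, nor the minimum for bases outside Theorem~\ref{min}$(i)$. The sharp bound valid for each individual $n$ has been proved only for $d=1$.
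\end{remark}

\end{document}
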